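# THE EXACT MINIMAX RISK FOR CONVOLUTIONS IN THE MODEL WITH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the $\ell$-fold convolution, $\ell\ge2$, of the density of $X$ from $n$ copies of $Y=X+\varepsilon$. The density lies in the Sobolev-type ball of smoothness $\alpha$ used by Chesneau, Comte, Mabon and Navarro, with no condition on its tails. The characteristic function of the noise does not vanish, its modulus is equivalent to a multiple of $|u|^{-a}$, and its logarithmic derivative is bounded at infinity. For $r=\alpha\ell/(\alpha+a)\le1$, we obtain the exact asymptotics of the minimax mean integrated squared error. The rate is $(\log n/n)^r$, and the constant is an explicit multiple of the best constant $K<1$ in an inequality of Hausdorff–Young type. For $\ell=2$ and $r=1$, this is the Rényi entropy power inequality of order two for two i.i.d. variables. The best estimators that treat each frequency separately lose exactly the factor $1/K$. Adaptation to $\alpha$ costs at most an explicit constant factor, which is optimal in the limit of large balls and small noise scale. The bounds persist when the noise law, apart from the exponent $a$, is estimated from a sample of size at least $n$.

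## 1. MOTIVATIONS

The total loss on $\ell$ similar insurance contracts has for density the $\ell$-fold convolution of the density of one loss. When the individual losses are recorded with error, the data are

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$

All the variables $X_j,\varepsilon_j$ are independent, the $X_j$ have an unknown density $f$, and the $\varepsilon_j$ have density $f_\varepsilon$. The target is $g_\ell=f\star\cdots\star f$, with $\ell\ge2$ factors.

For the problem without noise, see Frees (1994), Giné and Mason (2007) and Chesneau et al. (2013). For $\ell=1$, see Fan (1991) and, for exact constants, Butucea and Tsybakov (2008). Our starting point is Chesneau, Comte, Mabon and Navarro (2015). For $f$ of smoothness $\alpha$ and ordinary smooth noise of order $a$, they bound the mean integrated squared error (MISE) of a spectral cutoff estimator by a multiple of $n^{-2\alpha\ell/(2\alpha+2a+1)}\vee n^{-1}$. Their adaptive version loses a logarithm, and they give no lower bound.

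We determine how far this bound can be lowered, including the constant. Put $r=\alpha\ell/(\alpha+a)$. If $r>1$, a risk $O(1/n)$ is attainable. If $r\le1$, we prove under Assumptions (A1)–(A3) below that the minimax risk on their class is equivalent to $K\psi_n$. Here $\psi_n$ is an explicit multiple of $(\log n/n)^r$, and $K$ is the best constant in

$$\|h^*\|_{2\ell}^{2\ell}\le K\,\|h\|_1^{2r}\,\|h^*\|_\infty^{2(\ell-1-r)}\,\|h^*\|_2^2, \tag{2}$$

where $h^*$ is the Fourier transform of $h$. We know of no earlier exact constant in this problem for $\ell\ge2$.

The sequence $\psi_n$ is what one would predict from the sparse sequence model of Donoho and Johnstone (1994), in which coordinatewise thresholding is asymptotically minimax. Our lower bound uses their idea of rare spikes at the detection limit. Here, however, $K<1$, for the following informal reason. The bumps in the characteristic function of $Y$ that make best use of the smoothness constraints have a flat top and steep sides. A bump $h^*$ carries Kullback–Leibler information of at least about $n\|h\|_1^2$, whereas one frequency reveals at most about $n\|h^*\|_\infty^2$. For a bump of this shape, the first quantity is much larger.

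An optimal estimator must therefore combine frequencies. Ours modifies the thresholded empirical characteristic function studied, for density estimation, by Ammous et al. (2023). Neighbouring coefficients have been used for thresholding by Cai and Silverman (2001), and noise correlations for sparse detection by Hall and Jin (2010). Minimax constants given by extremal problems also occur in sup-norm estimation (Korostelev, 1993; Donoho, 1994).

The main difficulty is that the class puts no restriction on tails. The law of $Y$ may involve many scales, so there is no fixed notion of neighbouring frequencies. We draw the neighbours at random, using reciprocals of differences of observations. We then show that every limiting configuration lives on a locally compact abelian group with a factor $\mathbb R$, along which (2) applies.

Section 2 treats known noise and Section 3 estimated noise. Section 4 works out the case of Laplace errors. The proofs are in Section 5, and the standard tools they use are in Section 6.

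## 2. ESTIMATION WITH KNOWN NOISE DENSITY

### 2.1. Notations and assumptions

We write $h^*(u)=\int h(x)e^{-iux}dx$. The density of $Y_1$ is $f_Y$, and

$$\varphi=f_Y^*=f^*f_\varepsilon^*,\qquad \hat\varphi(u)=\frac1n\sum_{j=1}^ne^{-iuY_j}.$$

We use the following conditions, the last one only for lower bounds.

**(A1)** $f_\varepsilon^*$ does not vanish.

**(A2)** $|u|^a|f_\varepsilon^*(u)|\to c_\varepsilon$ as $|u|\to\infty$, for some $a,c_\varepsilon\in(0,\infty)$.

**(A3)** For large $|u|$, $f_\varepsilon^*$ is continuously differentiable and $(f_\varepsilon^*)'/f_\varepsilon^*$ is bounded.

They hold for Laplace and Gamma errors. For $\alpha>0$ and $L>1$, let $\mathcal S(\alpha,L)$ be the class of Chesneau et al. (2015), consisting of the densities $f$ with

$$\int|f^*(u)|^2(1+u^2)^\alpha du\le L,\qquad \sup_u|f^*(u)|^2(1+u^2)^\alpha\le L.$$

We set $R_n(\hat g;\alpha,L)=\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\hat g-g_\ell\|_2^2$ and

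$$r=\frac{\alpha\ell}{\alpha+a},\qquad \psi_n=\psi_n(\alpha,L)=\frac{L^{\ell-r}}{2\pi}\left(\frac{\log n}{2(\alpha+a)c_\varepsilon^2\,n}\right)^r .$$

Thus $r\le1$ means $\alpha\le a/(\ell-1)$. For $0<r\le1$, let $K(\ell,r)$ be the smallest constant such that (2) holds for all complex-valued $h\in\mathbb L^1(\mathbb R)\cap\mathbb L^2(\mathbb R)$. Since $\|h^*\|_\infty\le\|h\|_1$, it is at most 1.

### 2.2. Estimators

Fix an integer $d\ge1$, a number $\vartheta>1$ and a maximal smoothness $0<\alpha_0\le a/(\ell-1)$. Set aside $2d$ observations $Y'_1,\dots,Y'_{2d}$. We still call $n$ the number of remaining observations, which does not affect the asymptotics. With independent $\zeta_j$ uniform on $[-1,1]$, put

$$t_j=\frac{\zeta_j}{Y'_{2j}-Y'_{2j-1}},\qquad j=1,\dots,d. \tag{3}$$

Let $Q_d=\{-d,\dots,d\}^d$. For a density $p$, a function $F$ and $b\in\mathbb C^{Q_d}$, define

$$q_p(b)=\int\Big|\sum_{z\in Q_d}b_ze^{-i(z\cdot t)y}\Big|^2p(y)dy+\frac1d\sum_{z\in Q_d}|b_z|^2,$$

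$$N_pF(u)=\sup_{q_p(b)\le1}\Big|\sum_{z\in Q_d}b_zF(u+z\cdot t)\Big|.$$

Testing on coordinate vectors, and using the Cauchy–Schwarz inequality, gives

$$\tfrac12\max_{z\in Q_d}|F(u+z\cdot t)|^2\le N_pF(u)^2\le d\sum_{z\in Q_d}|F(u+z\cdot t)|^2. \tag{4}$$

In the estimator, we replace $t$ by $0$ if $\max_j|t_j|>\log n$. Let $\hat q$ and $\hat N(u)$ be obtained by taking $F=\hat\varphi$ and replacing $p(y)dy$ by the empirical measure of $Y_1,\dots,Y_n$. Thus $n\hat N(u)^2$ is a regularized chi-square statistic.

Put $m_0=n^{1/(2\alpha_0+2a)}$, $v_n=\exp\sqrt{\log n}$ and

$$\lambda(u)^2=\frac{\log m_0+(2a\ell+1)\log_+(|u|/m_0)}{n}.$$

The selected frequencies and the estimator are

$$\hat D=\{|u|\le v_n\}\cup\{v_n<|u|\le n^{1/(2a)}:\ \hat N(u)\ge\vartheta^3\lambda(u)\},$$

$$\hat g_\ell(x)=\frac1{2\pi}\int_{\hat D}\left(\frac{\hat\varphi(u)}{f_\varepsilon^*(u)}\right)^\ell e^{iux}du. \tag{5}$$

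Averaging over the $\zeta_j$ removes the randomization without increasing the risk.

### 2.3. Risk bound for $\hat g_\ell$

The bias is controlled by a local form of (2), which holds uniformly over all densities.

**Proposition 2.1.** *Let $\ell\ge2$ and $r_1,\delta\in(0,1]$. There is an integer $d$ with the following property. Let $p$ be any density, and let $t$ be given by (3) with the $Y'_j$ drawn from $p$. Then, with probability at least $1-\delta$,*

$$\int_{\{N_pF\le\lambda\}}|F|^{2\ell}\le\big(K(\ell,r)+\delta\big)\,\lambda^{2r}\,\|F\|_\infty^{2(\ell-1-r)}\int|F|^2 \tag{6}$$

*for all $r\in[r_1,1]$, all $\lambda>0$ and all bounded Borel functions $F\in\mathbb L^2(\mathbb R)$.*

The proof uses compactness and gives no numerical value for $d$. For $\alpha\le\alpha_0$, define

$$\Lambda=1+2a\ell\,\frac{\alpha_0-\alpha}{\alpha_0+a}. \tag{7}$$

**Theorem 2.1.** *Assume (A1) and (A2). Let $0<\alpha_1\le\alpha_0\le a/(\ell-1)$ and $\delta>0$. There are $d$ and $\vartheta$ such that, for all $\alpha\in[\alpha_1,\alpha_0]$ and $L>1$,*

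$$\limsup_{n\to\infty}\frac{R_n(\hat g_\ell;\alpha,L)}{\psi_n(\alpha,L)}\le\Lambda^rK(\ell,r)+\delta. \tag{8}$$

*If $\alpha_0=a/(\ell-1)$, then also $R_n(\hat g_\ell;\alpha,L)=O(1/n)$ for every $\alpha>\alpha_0$.*

### 2.4. Exact minimax risk

Call an estimator $\hat g$ *frequencywise* if $\hat g^*(u)$ depends on the data only through $(e^{-iuY_j})_{j\le n}$. Examples are the estimators of Chesneau et al. (2015) with a deterministic cutoff, their kernel and U-statistic variants, and rules that threshold $\hat\varphi(u)$ at a deterministic level.

**Theorem 2.2.** *Assume (A1)–(A3). Let $\ell\ge2$, $0<\alpha\le a/(\ell-1)$ and $L>1$. Then*

$$\inf_{\hat g}R_n(\hat g;\alpha,L)\sim K(\ell,r)\,\psi_n,\qquad \inf_{\hat g\ \mathrm{frequencywise}}R_n(\hat g;\alpha,L)\sim\psi_n .$$

The next result shows that these two risks are never equivalent.

**Proposition 2.2.** *For $\ell\ge2$ and $0<r\le1$,*

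$$\ell^{-1/2}\le K(\ell,r)\le\Big(\frac4{3\sqrt3}\Big)^r<1.$$

*Moreover, with the supremum taken over square integrable densities,*

$$K(2,1)=\sup_h\frac{\|h\star h\|_2^2}{\|h\|_2^2}\ge\frac{167}{231}.$$

A variable with density $h$ has Rényi entropy power of order two equal to $\|h\|_2^{-4}$. Hence $K(2,1)^{-2}$ is the least factor by which this power grows when an independent copy is added. Jaye et al. (2020) proved that an extremal density exists and that, contrary to a conjecture of Wang and Madiman (2014), it is not the parabolic one. We do not evaluate $K$ in closed form.

### 2.5. The cost of adaptation

By Theorem 2.1, ignorance of $L$ costs nothing, and ignorance of $\alpha$ costs at most the factor $\Lambda^r$. No smaller factor is valid for all radii and noise scales.

**Theorem 2.3.** *Let $\varepsilon$ satisfy (A1)–(A3), let $0<\alpha<\alpha_0\le a/(\ell-1)$, and let $\delta>0$. There are $L_0$ and $\sigma_0>0$ such that the following holds for $L\ge L_0$ in the model with noise $\sigma\varepsilon$, $0<\sigma\le\sigma_0$, with $\psi_n$ computed for that noise. If $R_n(\hat g;\alpha_0,L)=O(\psi_n(\alpha_0,L))$, then*

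$$\liminf_{n\to\infty}\frac{R_n(\hat g;\alpha,L)}{\psi_n(\alpha,L)}\ge\Lambda^rK(\ell,r)-\delta.$$

The proof follows the constrained risk principle of Lepski (1990) and Brown and Low (1996).

## 3. ESTIMATION WITH UNKNOWN NOISE DENSITY

Suppose that only $a$ is known and that an independent sample $\varepsilon'_1,\dots,\varepsilon'_M$ from $f_\varepsilon$ is available. The set $\hat D$ can still be computed. Let $\hat f_\varepsilon^*(u)=M^{-1}\sum_je^{-iu\varepsilon'_j}$. Following Neumann (1997), define $\tilde g_\ell$ by replacing $1/f_\varepsilon^*$ in (5) with $\mathbf 1\{|\hat f_\varepsilon^*|\ge M^{-1/2}\}/\hat f_\varepsilon^*$.

**Theorem 3.1.** *In the setting of Theorem 2.1, let $\alpha\in[\alpha_1,\alpha_0]$ and $\beta=\min(1,\alpha\ell/a)$. If $M^{-\beta}=o(\psi_n)$, and in particular if $M\ge n$, then $\tilde g_\ell$ satisfies (8).*

The lower bounds remain valid, since for a fixed noise law the second sample is only an external randomization.

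## 4. ILLUSTRATION

Take $\ell=2$ and Laplace errors, $f_\varepsilon^*(u)=(1+\sigma^2u^2)^{-1}$, as in the simulations of Chesneau et al. (2015). Then $a=2$ and $c_\varepsilon=\sigma^{-2}$. On $\mathcal S(2,L)$ their Corollary 2.1 gives the rate $n^{-8/9}$, whereas

$$\inf_{\hat g}R_n(\hat g;2,L)\sim K(2,1)\,\frac{L\sigma^4}{16\pi}\,\frac{\log n}{n},\qquad 0.7229<K(2,1)<0.7699 .$$

The best frequencywise estimator has an asymptotic excess risk between 29% and 39%.

For $\alpha_0=2$ and $\alpha=1$, we find $\Lambda^r=3^{2/3}>2$. Thus, for large $L$ and small $\sigma$, an estimator that is rate optimal on $\mathcal S(2,L)$ asymptotically has more than twice the minimax risk on $\mathcal S(1,L)$.

## 5. PROOFS

### 5.1. Proof of Proposition 2.1

Let $\Gamma$ be the group of finitely supported integer sequences, and regard $Q_d$ as a subset of $\Gamma$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and put $e_z(\theta)=e^{-iz\cdot\theta}$ for $z\in\Gamma$ and $\theta\in\mathbb T^{\mathbb N}$. For any probability $\mu$ on $\mathbb T^{\mathbb N}$, the $e_z$ span a dense subspace of $\mathbb L^2(\mu)$, and $\Gamma$ acts unitarily on $\mathbb L^2(\mu)$ by $\xi\mapsto e_z\xi$. Consider the following property of $\mu$.

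**(P)** For every unit vector $w\in\mathbb L^2(\mu)$, the function $z\mapsto|\langle e_zw,w\rangle|$ takes infinitely many values in $[1/2,1]$.

We need two lemmas. The first will provide (P), and the second exploits it.

**Lemma 5.1.** *Let $Y,Y'$ have density $p$ and let $\zeta$ be uniform on $[-1,1]$, all three independent. Put $\tau=\zeta/(Y-Y')$. For $0<\eta\le1/10$,*

$$\mathbb P\big(\eta^2/14\le1-|p^*(\tau)|^2\le5\eta\big)\ge\eta^{5/2}/70.$$

*Proof.* Let $Z=Y-Y'$, let $Z'$ be an independent copy, and put $H(s)=\mathbb P(|Z'|>s)$. The variable $H(|Z|)$ is uniform on $[0,1]$. Hence the event $\{\eta\le H(|Z|)\le2\eta,\ |\zeta|\le\sqrt\eta\}$ has probability $\eta^{3/2}$. On this event,

$$W:=1-|p^*(\tau)|^2=\mathbb E_{Z'}\big[1-\cos(\zeta Z'/Z)\big]\le\eta/2+4\eta\le5\eta.$$

We have $1-\sin x/x\ge\eta/7$ for $|x|\ge\sqrt\eta$. Averaging over $\zeta\in[-\sqrt\eta,\sqrt\eta]$ therefore shows that the conditional mean of $W$ is at least $\eta^2/7$. It follows that $W\ge\eta^2/14$ with conditional probability at least $\eta/70$. □

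**Lemma 5.2.** *Let $\mu$ satisfy (P), and write $[\xi]=\int\xi\,d\mu$. Let $\mathfrak m$ be a $\Gamma$-invariant $\sigma$-finite Borel measure on $\{\xi\in\mathbb L^2(\mu):0<\|\xi\|\le1\}$. Suppose that $|[\xi]|\le S$ almost everywhere and $\int|[\xi]|^2d\mathfrak m<\infty$. Then, for $0<r\le1$,*

$$\int|[\xi]|^{2\ell}d\mathfrak m\le K(\ell,r)\,S^{2(\ell-1-r)}\int|[\xi]|^2d\mathfrak m .$$

*Proof.* **i) Reduction to one orbit.** Since $\Gamma$ acts by isometries, any two orbit closures are equal or disjoint. They are the fibres of the continuous map $\xi\mapsto(\operatorname{dist}(w_i,\Gamma\xi))_{i\ge1}$, where $(w_i)$ is dense in $\mathbb L^2(\mu)$.

Disintegrate $\mathfrak m$ along this map, by disintegrating an equivalent probability and dividing by its density. The disintegration is unique and $\Gamma$ is countable, so almost every component is invariant and satisfies the assumptions of the lemma. We may thus suppose that $\mathfrak m\ne0$ is carried by the closure of one orbit $\Gamma\xi_0$.

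Let $\mathcal H$ be the closed span of this orbit. If $e_{z_k}\xi_0$ converges, then by commutativity the operators $e_{z_k}$ and their inverses converge strongly on $\mathcal H$. The limits form an abelian group $G$ of unitary operators on $\mathcal H$, which $V\mapsto V\xi_0$ identifies with the orbit closure. With the invariant metric $\|V\xi_0-V'\xi_0\|$, the group $G$ is complete and separable, and acts strongly continuously. The image of $\Gamma$ is dense in $G$. We regard $\mathfrak m$ as a measure on $G$.

**ii) The measure $\mathfrak m$ is a Haar measure.** This step is an elementary case of the converse to Haar's theorem (Weil, 1940).

Every $\xi\ne0$ belongs to an open set $\{|[e_z\,\cdot\,]|>\eta\}$ with $\eta>0$. Such a set has finite measure, by invariance and Chebyshev's inequality. So $\mathfrak m$ is locally finite. Every open ball of $G$ has positive measure, because its countably many $\Gamma$-translates cover $G$.

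Choose a ball of finite measure about the identity, of radius $2\rho$. For $\rho'<\rho$, any $2\rho'$-separated points of $\Gamma$ in the concentric ball of radius $\rho$ are the centres of disjoint balls of equal positive measure inside the first ball. Their number is therefore bounded. Thus the ball of radius $\rho$ is totally bounded, and $G$ is locally compact. The Radon measure $\mathfrak m$ is invariant under a dense subgroup, hence under $G$.

**iii) The group $G$ has no compact open subgroup.** The function $x(V)=[V\xi_0]$ is uniformly continuous and square integrable, so it vanishes at infinity. Its translates include all the functions $V\mapsto\langle Ve_z\xi_0,e_{z'}\rangle$. By uniform approximation, $V\mapsto\langle Vw,w\rangle$ vanishes at infinity for every $w\in\mathcal H$.

Suppose that $G_1$ is a compact open subgroup. Being compact and abelian, it has a common unit eigenvector $w\in\mathcal H$. The function $|\langle Vw,w\rangle|$ is constant on cosets of $G_1$. The set where it is at least $1/2$ is compact, so it meets only finitely many cosets. This contradicts (P).

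**iv) Slicing.** By Lemma 6.2, $G\cong\mathbb R\times G'$, and $\mathfrak m$ is a product of Haar measures. For almost every $V'\in G'$, the function $s\mapsto x(s,V')$ is square integrable and bounded by $S$. By the spectral theorem for one-parameter unitary groups, it is the Fourier transform of a complex measure of total variation at most $\|\xi_0\|\,\|1\|\le1$. It therefore equals $h^*$ for some $h\in\mathbb L^1\cap\mathbb L^2$ with $\|h\|_1\le1$. Apply (2) and integrate over $V'$. □

*Proof of Proposition 2.1.* **i) A set of good offsets.** Extend (3) to an infinite i.i.d. sequence $t$. Let $\mu_{p,t}$ be the image of $p(y)dy$ under $y\mapsto ty\in\mathbb T^{\mathbb N}$. For nonzero $w\in\mathbb L^2(\mu)$, put

$$\rho_j(w,\mu)=1-\|w\|^{-4}\Big|\int e^{-i\theta_j}|w|^2d\mu\Big|^2 .$$

Enumerate the pairs $(P_i,\eta_i)_{i\ge1}$, where $P_i$ is a finite combination of the $e_z$ with complex rational coefficients and $\eta_i\in(0,1/10]$ is rational. Given integers $J_i$, call $\mu$ *good* if, for every $i$,

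$$\|P_i\|_{\mathbb L^2(\mu)}<\tfrac12\qquad\text{or}\qquad \rho_j(P_i,\mu)\in[\eta_i^2/14,\,5\eta_i]\ \text{ for some }j\le J_i. \tag{9}$$

Condition on the finitely many $t_j$ that enter $P_i(ty)$, and suppose that the first alternative fails for $\mu_{p,t}$. The density $\tilde p$ proportional to $|P_i(ty)|^2p(y)$ satisfies

$$\tilde p\le4\|P_i\|_\infty^2\,p,\qquad \rho_j(P_i,\mu_{p,t})=1-|\tilde p^*(t_j)|^2.$$

By Lemma 5.1 applied to $\tilde p$, each later $t_j$ independently puts $\rho_j$ in the required interval with probability at least $(4\|P_i\|_\infty^2)^{-2}\eta_i^{5/2}/70$. We can thus fix $J_i$, independently of $p$, so that (9) fails with probability at most $\delta2^{-i}$. Then $\mu_{p,t}$ is good with probability at least $1-\delta$.

Any weak limit $\mu$ of good measures satisfies (P). Indeed, let $w$ be a unit vector and let $\eta\in(0,1/10]$ be rational. Choose $i$ with $\eta_i=\eta$ and $P_i$ close to $w$ in $\mathbb L^2(\mu)$. The second alternative in (9) involves finitely many $j$, so it passes to the limit. The functions $\rho_j(\cdot,\mu)$ are equicontinuous at $w$. Hence, if $P_i$ is close enough, $0<\rho_j(w,\mu)<6\eta$ for some $j$. Since $\eta$ can be arbitrarily small, (P) follows.

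It now suffices to show that, for large $d$, (6) holds whenever $\mu_{p,t}$ is good.

**ii) Passage to the limit.** Suppose that, for infinitely many $d$, inequality (6) fails for some $p_d,t^{(d)},r_d,F_d$, with $\mu_d=\mu_{p_d,t^{(d)}}$ good. By homogeneity we take $\lambda=1$. By (4), replacing $F_d$ with $F_d\mathbf 1\{|F_d|\le\sqrt2\}$ preserves the failure. Put $S_d=\|F_d\|_\infty\le\sqrt2$ and $E_d=\{N_{p_d}F_d\le1\}$. Then

$$I_d:=\|F_d\|_2^{-2}\int_{E_d}|F_d|^{2\ell}>\big(K(\ell,r_d)+\delta\big)S_d^{2(\ell-1-r_d)}. \tag{10}$$

Since $I_d\le S_d^{2\ell-2}$, we have $S_d\ge\delta^{1/(2r_1)}$. Along a subsequence, $S_d\to S>0$ and $\mu_d\to\mu$ weakly.

Let $\Omega$ be the compact space of functions $x:\Gamma\to\mathbb C$ bounded by $\sqrt2$, with the product topology. Define $x_{d,u}(z)=F_d(u+z\cdot t^{(d)})$. Let $\mathfrak m_d$ be the image of $\|F_d\|_2^{-2}du$ under $u\mapsto x_{d,u}$, restricted to $\Omega\setminus\{0\}$. This measure is shift invariant, and $\int|x(z)|^2d\mathfrak m_d=1$ for each $z$.

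The $\mathfrak m_d$ are therefore uniformly bounded on compact subsets of $\Omega\setminus\{0\}$. A further subsequence converges vaguely to a shift invariant Radon measure $\mathfrak m$. It satisfies $\int|x(0)|^2d\mathfrak m\le1$, and $|x(0)|\le S$ almost everywhere.

Let $\mathcal B$ be the closed set of those $x\in\Omega$ such that

$$\Big|\sum b_zx(z)\Big|\le\Big\|\sum b_ze_z\Big\|_{\mathbb L^2(\mu)}\quad\text{for every finitely supported } b .$$

Every limit point of a sequence $x_{d,u_d}$ with $u_d\in E_d$ belongs to $\mathcal B$. So any closed neighbourhood $\mathcal B'$ of $\mathcal B$ contains $\{x_{d,u}:u\in E_d\}$ for large $d$. As $\mathcal B'\cap\{|x(0)|\ge\eta\}$ is compact for $\eta>0$, vague convergence gives

$$\limsup I_d\le\eta^{2\ell-2}+\int_{\mathcal B'\cap\{|x(0)|\ge\eta\}}|x(0)|^{2\ell}d\mathfrak m .$$

Letting $\mathcal B'\downarrow\mathcal B$ and $\eta\downarrow0$, we obtain $\limsup I_d\le I:=\int_{\mathcal B}|x(0)|^{2\ell}d\mathfrak m$.

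By the Riesz representation theorem, the formula $x(z)=[e_z\xi]$ identifies $\mathcal B$ with the unit ball of $\mathbb L^2(\mu)$ in its weak topology. The weak and norm topologies have the same Borel sets, and shifts become multiplications by the $e_z$. Lemma 5.2 now gives $I\le K(\ell,r_d)S^{2(\ell-1-r_d)}$ for every $d$. Since $S_d\to S>0$, this contradicts (10). □

### 5.2. Proof of Theorem 2.1

We work conditionally on $t$ until step iv). The offsets satisfy $|z\cdot t|\le B_n:=d^2\log n=o(v_n)$. Constants $C$ and remainder terms are uniform in $t$ and in $f\in\mathcal S(\alpha,L)$.

We have $|f_\varepsilon^*(u)|^{-2}\le C(1+u^2)^a$ and $ar-\alpha(\ell-1-r)=\alpha$. The two constraints on $f$ therefore give

$$\int\frac{|\varphi|^{2\ell-2r}}{|f_\varepsilon^*|^{2\ell}}=\int\frac{|f^*|^{2\ell-2r}}{|f_\varepsilon^*|^{2r}}\le C\int|f^*(u)|^2(1+u^2)^\alpha du\le C. \tag{11}$$

By Plancherel's formula, $2\pi\mathbb E\|\hat g_\ell-g_\ell\|_2^2=T_1+T_2$, where

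$$T_1=\int\frac{\mathbb E\big[|\hat\varphi(u)^\ell-\varphi(u)^\ell|^2\mathbf 1_{\hat D}(u)\big]}{|f_\varepsilon^*(u)|^{2\ell}}du,\qquad T_2=\int|f^*(u)|^{2\ell}\,\mathbb P(u\notin\hat D)\,du.$$

**i) Selection probabilities.** Let $v_n<|u|\le n^{1/(2a)}$. Write $q=q_{f_Y}$, $N=N_{f_Y}\varphi$, $Z=N_{f_Y}(\hat\varphi-\varphi)$ and $\gamma=\vartheta^{-1/2}$. By (4), $\mathbb EZ(u)^2\le C/n$.

If $q(b)\le1$, the variable $\operatorname{Re}\sum_zb_ze^{-i(u+z\cdot t)Y_1}$ is bounded by $C$. Its second moment is at most

$$\tfrac12+\tfrac12\Big|\sum_{z,z'}b_zb_{z'}\,\varphi\big(2u+(z+z')\cdot t\big)\Big|=\tfrac12+o(1),$$

because $|\varphi|\le|f_\varepsilon^*|$. Up to a factor arbitrarily close to 1, the supremum defining $Z(u)$ is a maximum of real parts over a net of the ellipsoid $\{q\le1\}$, whose cardinality depends only on that factor and on $d$. Since $\lambda(u)\to0$ uniformly, Bernstein's inequality yields

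$$\mathbb P\big(Z(u)\ge\vartheta\lambda(u)\big)\le Ce^{-\gamma\vartheta^2n\lambda(u)^2}.$$

The coefficients of $\hat q-q$ are finitely many centred empirical means, and $q(b)\ge d^{-1}\sum|b_z|^2$. Thus $\vartheta^{-2}q\le\hat q\le\vartheta^2q$ outside an event of probability at most $Ce^{-n/C}$. When these inequalities hold, $u\in\hat D$ implies $N+Z\ge\vartheta^2\lambda$ at $u$, and $u\notin\hat D$ implies $N-Z\le\vartheta^4\lambda$. Using $n\lambda^2=O(\log n)$, $N\le1$ and Chebyshev's inequality, we get

$$\mathbb P(u\in\hat D)^\gamma\le Ce^{-\vartheta n\lambda(u)^2}\quad\text{if }N(u)\le(\vartheta^2-\vartheta)\lambda(u), \tag{12}$$

$$\mathbb P(u\notin\hat D)\le\frac{C}{nN(u)^2}\quad\text{if }N(u)>\vartheta^5\lambda(u). \tag{13}$$

**ii) The term $T_1$.** We have $\mathbb E|\hat\varphi-\varphi|^k\le C_kn^{-k/2}$ for all $k>0$. By Hölder's inequality, the expectation in $T_1$ is at most

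$$C\big(n^{-1}|\varphi|^{2\ell-2}+n^{-\ell}\big)\,\mathbb P(u\in\hat D)^\gamma .$$

Comparing $n|\varphi|^2$ with 1 shows that $n^{-1}|\varphi|^{2\ell-2}\le n^{-r}|\varphi|^{2\ell-2r}+n^{-\ell}$. So, by (11),

$$T_1\le Cn^{-r}+Cn^{-\ell}\int\mathbb P(u\in\hat D)^\gamma\,|f_\varepsilon^*(u)|^{-2\ell}du .$$

We split the last term into three parts.

- The frequencies $|u|\le v_n$ contribute $O(n^{-\ell}v_n^{2a\ell+1})=O(1/n)$.
- Those covered by (12) contribute at most $Cn^{-\ell}m_0^{2a\ell+1-\vartheta}\le Cn^{-\alpha_0\ell/(\alpha_0+a)}\le Cn^{-r}$.
- At the others, $nN^2\ge1$ for large $n$. By (4), $n^{-\ell}\le Cn^{-r}\sum_z|\varphi(u+z\cdot t)|^{2\ell-2r}$. Since $|f_\varepsilon^*(u+z\cdot t)|\sim|f_\varepsilon^*(u)|$, inequality (11) bounds their contribution by $Cn^{-r}$.

Therefore

$$T_1=O(n^{-r})=o(\psi_n). \tag{14}$$

**iii) The term $T_2$.** Let $\bar m=n^{1/(2\alpha+2a)}$. The frequencies $|u|>\bar m$ contribute at most $L^\ell\bar m^{-2\alpha\ell}=L^\ell n^{-r}$. Where (13) applies, (4) and $r\le1$ give $|\varphi|^{2r}\mathbb P(u\notin\hat D)\le Cn^{-r}$, so the contribution is $O(n^{-r})$ by (11). Setting $\bar\lambda=\vartheta^5\lambda(\bar m)$, we obtain

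$$T_2\le O(n^{-r})+T_3,\qquad T_3=\int_{\{|u|>v_n,\ N(u)\le\bar\lambda\}}|f^*(u)|^{2\ell}du,$$

where

$$\bar\lambda^2=\vartheta^{10}\,\frac{\Lambda\log n}{2(\alpha+a)n}.$$

Suppose that (6) holds, for $p=f_Y$ and the given $t$, with a constant $\kappa$ in place of $K(\ell,r)+\delta$. For $v\ge v_n/\vartheta$, let $\Delta_v=\{v\le|u|\le\vartheta v\}$, and let $\Delta_v^+$ be its closed $B_n$-neighbourhood. The function $F=\varphi\mathbf 1_{\Delta_v^+}$ satisfies $N_{f_Y}F=N$ on $\Delta_v$. By (A2), up to factors $1+o(1)$,

$$\|F\|_\infty^2\le Lc_\varepsilon^2v^{-2(\alpha+a)},\qquad \int|F|^2\le c_\varepsilon^2v^{-2(\alpha+a)}\int_{\Delta_v^+}|f^*|^2|u|^{2\alpha},$$

and $|f_\varepsilon^*|^{-2\ell}\le c_\varepsilon^{-2\ell}(\vartheta v)^{2a\ell}$ on $\Delta_v$. When we apply (6), the powers of $v$ cancel, because $(\alpha+a)(\ell-r)=a\ell$. This leaves

$$\int_{\Delta_v\cap\{N\le\bar\lambda\}}|f^*|^{2\ell}\le(1+o(1))\,\kappa\,\vartheta^{2a\ell}L^{\ell-1-r}(\bar\lambda/c_\varepsilon)^{2r}\int_{\Delta_v^+}|f^*|^2|u|^{2\alpha}.$$

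Integrate with respect to $dv/(v\log\vartheta)$. Each $|u|>v_n$ receives weight 1 on the left, and each $u$ receives weight at most $1+o(1)$ on the right. Hence

$$\frac{T_3}{2\pi}\le(1+o(1))\,\kappa\,\vartheta^{2a\ell+10r}\Lambda^r\psi_n. \tag{15}$$

**iv) Conclusion.** Choose $d$ by Proposition 2.1, with $r_1=\alpha_1\ell/(\alpha_1+a)$ and a small $\delta'$ in place of $\delta$. The probability that $t$ is reset to 0 is at most $d\sup_x\mathbb P(|\varepsilon_1-x|\le1/\log n)=o(1)$. We may thus take $\kappa=K(\ell,r)+\delta'$ with probability at least $1-\delta'-o(1)$. By (4), we may always take $\kappa=2$. Averaging (15) over $t$ proves (8) when $\delta'$ and $\vartheta-1$ are small enough.

Finally, let $\alpha>\alpha_0=a/(\ell-1)$. The preceding bounds on $\mathcal S(\alpha_0,L)$ show that the risk is $O(1/n)$ apart from $T_3$. By (4),

$$T_3\le C\,\frac{\log n}{n}\int_{|u|>v_n}|f^*|^{2\ell-2}|u|^{2a}du\le C\,\frac{\log n}{n}\,v_n^{-2(\alpha(\ell-1)-a)}=o(1/n).\qquad\square$$

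### 5.3. Proofs of Theorems 2.2 and 2.3

The first upper bound in Theorem 2.2 is Theorem 2.1 with $\alpha_1=\alpha_0=\alpha$. For the second, replace $\hat N(u)$ by $|\hat\varphi(u)|$, which makes the estimator frequencywise. Section 5.2 then applies with the single offset 0, with $q(b)=\hat q(b)=|b_0|^2$ and with $\kappa=1$.

We prove the three lower bounds together. The quotient defining $K(\ell,r)$ is continuous on $(\mathbb L^1\cap\mathbb L^2)\setminus\{0\}$ and invariant under dilations and scalar multiples. It is thus enough to consider functions $h$ such that $h^*$ is smooth, is supported in $[-1,1]$, and has $\|h^*\|_\infty=1$. Fix such an $h$, and fix $0<\eta<1/4$.

**i) A least favourable base density.** There is a density $f_0$ such that $f_0^*$ has compact support and, for some $c_1>0$,

$$f_0(x)\ge\frac{c_1}{1+x^2},\qquad\int\frac{|h|^2}{f_0}\le(1+\eta)\|h\|_1^2 .$$

To construct it, mix $|h|/\|h\|_1$ with the Cauchy density, giving the latter weight $\eta/3$. Then convolve with a Fejér kernel of small bandwidth. The first inequality holds uniformly for small bandwidths, and the second follows by dominated convergence.

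For $T,v>0$, define

$$f_T(x)=\frac1Tf_0\Big(\frac xT\Big),\qquad p_T=f_T\star f_\varepsilon,\qquad k_v(x)=\frac2T\operatorname{Re}\Big(h\Big(\frac xT\Big)e^{ivx}\Big).$$

Since $h$ is a Schwartz function, $|k_v|\le Cf_T$. We claim that, for large $T$,

$$\limsup_{v\to\infty}\frac1{|f_\varepsilon^*(v)|^2}\int\frac{(k_v\star f_\varepsilon)^2}{p_T}\le2(1+2\eta)\|h\|_1^2. \tag{16}$$

Taking Fourier transforms shows that

$$T\,(k_v\star f_\varepsilon)(Tx)=2\operatorname{Re}\big(f_\varepsilon^*(v)e^{ivTx}\tilde h(x)\big),\qquad \tilde h^*(u)=h^*(u)\frac{f_\varepsilon^*(v+u/T)}{f_\varepsilon^*(v)}.$$

By (A2) and (A3), $\tilde h^*-h^*$ and its derivative are $O(1/T)$, uniformly for large $v$. Hence $\int(1+x^2)|\tilde h-h|^2=O(T^{-2})$.

Next, $Tp_T(Tx)=\mathbb Ef_0(x-\varepsilon_1/T)$ is at least $c_2/(1+x^2)$ for $T\ge1$, and tends to $f_0(x)$ as $T\to\infty$. Replacing $\tilde h$ by $h$ thus changes the left side of (16) by $O(1/T)$. After this replacement, the Riemann–Lebesgue lemma gives the limit $2\int|h(x)|^2/(Tp_T(Tx))\,dx$ as $v\to\infty$. This tends to $2\int|h|^2/f_0$ as $T\to\infty$, which proves (16).

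The left side of (16) depends on $T$ and the noise only through the law of $\varepsilon_1/T$. So (16) also holds for any fixed $T$ if the noise is $\sigma\varepsilon$ with $\sigma$ small.

**ii) The hypotheses.** For an integer $J$, let $T=2J\|h^*\|_2^2/(1-\eta)$.

- For Theorem 2.2, put $\Lambda=1$. Take $J$ so large that (16) holds and
$$\int|f_T^*|^2(1+u^2)^\alpha\le\eta L,\qquad\sup_u|f_T^*|^2(1+u^2)^\alpha\le L. \tag{17}$$
This is possible because $L>1$ and $f_T^*$ is supported in $[-C/T,C/T]$.
- For Theorem 2.3, take $J=1$ and let $\Lambda$ be given by (7). Choose $\sigma_0$ so that (16) holds for $\sigma\le\sigma_0$. Choose $L_0$ so that (17) holds for $L\ge L_0$, even with $\alpha_0$ in place of $\alpha$.

Let $s=\|h\|_1$ for arbitrary estimators and $s=1$ for frequencywise estimators. Define $m$ and $A>0$ by

$$\frac{1+3\eta}{(1-\eta)^{2a}}\,s^2\,nLc_\varepsilon^2\,m^{-2(\alpha+a)}=\frac{\Lambda\log n}{2(\alpha+a)},\qquad A^2=L(1+m^2)^{-\alpha}. \tag{18}$$

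Then $\log m\sim\log n/(2\alpha+2a)$ and

$$\frac{A^{2\ell}}{2\pi}\sim\left(\frac{(1-\eta)^{2a}\Lambda}{(1+3\eta)s^2}\right)^r\psi_n. \tag{19}$$

Choose disjoint intervals $[v-1/T,v+1/T]$ in $[(1-\eta)m,m]$, whose centres form $J$ disjoint sets $\mathcal V_1,\dots,\mathcal V_J$, each of cardinality of order $m$. Put $I_v=\{u:||u|-v|\le1/T\}$. For $\omega\in\mathcal V_1\times\dots\times\mathcal V_J$, let

$$f_\omega=f_T+A\sum_{j=1}^Jk_{\omega_j},\qquad f_{\omega,j}=f_\omega-Ak_{\omega_j}.$$

These functions integrate to 1 and equal $(1+O(A))f_T$ uniformly. They are therefore densities for large $n$. The Fourier transforms of their summands have disjoint supports, and $|k_v^*(u)|=|h^*(T(|u|-v))|$.

The perturbations satisfy the supremum constraint by the choice of $A$. They add at most $2JL\|h^*\|_2^2/T=(1-\eta)L$ to the Sobolev integral. With (17), all these densities belong to $\mathcal S(\alpha,L)$. We denote the corresponding laws of the sample by $\mathbb P_\omega$ and $\mathbb P_{\omega,j}$.

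**iii) The perturbations cannot be located.** Let $\hat g$ be an estimator. We may restrict attention to a subsequence along which $R_n(\hat g;\alpha,L)=O(\psi_n)$. Let $E_u=\{|\hat g^*(u)|>\eta A^\ell\}$.

The density $f_{\omega,j}$ does not depend on $\omega_j$, and its Fourier transform vanishes on every $I_v$ with $v\in\mathcal V_j$. Markov's inequality therefore gives

$$\sum_{v\in\mathcal V_j}\int_{I_v}\mathbb P_{\omega,j}(E_u)\,du\le\frac{2\pi\,\mathbb E_{\omega,j}\|\hat g-g_\ell\|_2^2}{\eta^2A^{2\ell}}\le m^{1-\Lambda+o(1)}. \tag{20}$$

For Theorem 2.2, the last step follows from (19). For Theorem 2.3, we have $f_{\omega,1}=f_T\in\mathcal S(\alpha_0,L)$. The risk there is at most $n^{-r_0+o(1)}$ with $r_0=\alpha_0\ell/(\alpha_0+a)$, and $2(\alpha+a)(r_0-r)=\Lambda-1$.

Let $1+\rho$ be the likelihood ratio of one observation under $\mathbb P_\omega$ with respect to $\mathbb P_{\omega,j}$. Then $\|\rho\|_\infty=O(A)$. When $s=\|h\|_1$, (16) and (18) give

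$$\frac n2\,\mathbb E_{\omega,j}\,\rho^2\le\Big(\frac{1+2\eta}{1+3\eta}+o(1)\Big)\Lambda\log m. \tag{21}$$

If $\hat g$ is frequencywise and $u\in I_{\omega_j}$, the event $E_u$ depends only on the variables $uY_i$ modulo $2\pi$. Their law has Fourier coefficients $\varphi(ku)$, $k\in\mathbb Z$, which vanish for $|k|\ge2$ because $2|u|>m$. This law is uniform under $\mathbb P_{\omega,j}$, and has relative density $1+2\operatorname{Re}(\varphi(u)e^{ix})$ under $\mathbb P_\omega$. For these reduced observations,

$$\mathbb E_{\omega,j}\,\rho^2=2|\varphi(u)|^2\le2A^2|f_\varepsilon^*(u)|^2,$$

so (21) holds with $s=1$.

In every case, Lemma 6.4 provides $\gamma<\Lambda$ such that

$$\mathbb P_\omega(E_u)\le m^\gamma\,\mathbb P_{\omega,j}(E_u)+o(1),$$

uniformly in $\omega$, $j$ and $u\in I_{\omega_j}$. Since $|\mathcal V_j|$ is of order $m$, (20) shows that the average over $\omega$ of $\int_{I_{\omega_j}}\mathbb P_\omega(E_u)du$ is at most $m^{\gamma-\Lambda+o(1)}+o(1)$. This tends to zero.

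**iv) Conclusion.** Outside $E_u$, the error at frequency $u$ is at least $(|f_\omega^*(u)|^\ell-\eta A^\ell)_+$. Integrating its square over the sets $I_{\omega_j}$ and averaging over $\omega$ gives

$$R_n(\hat g;\alpha,L)\ge\frac{A^{2\ell}}{2\pi}\left(\frac{2J}T\int\big(|h^*|^\ell-\eta\big)_+^2-o(1)\right).$$

Recall that $2J/T=(1-\eta)/\|h^*\|_2^2$. By (19), the resulting lower bound on $\liminf R_n/\psi_n$ converges, as $\eta\to0$, to

$$\Lambda^r\,\frac{\|h^*\|_{2\ell}^{2\ell}}{s^{2r}\,\|h^*\|_2^2}.$$

For $s=\|h\|_1$, the supremum over $h$ is $\Lambda^rK(\ell,r)$. For $s=1$ and $\Lambda=1$, it is 1, as is seen by letting $h^*$ approach $\mathbf 1_{[-1,1]}$. This proves Theorem 2.2. For Theorem 2.3, we first choose $h$ and $\eta$ according to $\delta$, and then $L_0$ and $\sigma_0$ as in step ii). □

### 5.4. Proof of Proposition 2.2

By Plancherel's formula,

$$K(2,1)=\sup_h\frac{\|h\star h\|_2^2}{\|h\|_1^2\|h\|_2^2}.$$

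Since $|h\star h|\le|h|\star|h|$, densities suffice. Lemma 6.3 and Hölder's inequality $\|h\|_{4/3}^4\le\|h\|_1^2\|h\|_2^2$ give $K(2,1)\le4/(3\sqrt3)$.

For $h(x)=\frac34(1-x^2)_+$, we have $h\star h(x)=\frac3{160}(2-|x|)_+^3(x^2+6|x|+4)$. Hence $\|h\star h\|_2^2=167/385$, while $\|h\|_2^2=3/5$. The ratio is $167/231$.

In general, if $\|h^*\|_\infty=1$, then

$$\frac{\|h^*\|_{2\ell}^{2\ell}}{\|h^*\|_2^2}\le\min\big(1,K(2,1)\|h\|_1^2\big)\le K(2,1)^r\|h\|_1^{2r}.$$

A Gaussian density gives the lower bound $\ell^{-1/2}$. □

### 5.5. Proof of Theorem 3.1

Put

$$W=\mathbf 1\{|\hat f_\varepsilon^*|\ge M^{-1/2}\}\,f_\varepsilon^*/\hat f_\varepsilon^*,\qquad \pi_M=\min(1,M^{-1}|f_\varepsilon^*|^{-2}).$$

We recall the proof of Neumann's bound $\mathbb E|W-1|^{2k}\le C_k\pi_M^k$. We always have $|W|\le\sqrt M|f_\varepsilon^*|$, which settles the case $\sqrt M|f_\varepsilon^*|\le2$. Otherwise, $|W-1|\le2|\hat f_\varepsilon^*/f_\varepsilon^*-1|$ on the event $\{|\hat f_\varepsilon^*/f_\varepsilon^*-1|\le1/2\}$, whose complement has probability at most $C_k\pi_M^{2k}$. The bound follows, and it implies $\mathbb E|W^\ell-1|^2\le C\pi_M$.

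Now $\tilde g_\ell^*=W^\ell\hat g_\ell^*$, and the two factors are independent. Therefore

$$\mathbb E\|\tilde g_\ell-\hat g_\ell\|_2^2\le C\int\pi_M\,\mathbb E|\hat g_\ell^*|^2\le C\,\mathbb ET_1+C\int\pi_M|f^*|^{2\ell}.$$

We have $\pi_M\le CM^{-\beta}(1+u^2)^{a\beta}$ and $a\beta\le\alpha\ell$, so the last integral is $O(M^{-\beta})$. By (14), the right side is $o(\psi_n)$, and the triangle inequality gives (8) for $\tilde g_\ell$. The condition $M\ge n$ suffices because $\beta\ge r$. □

## 6. APPENDIX

**Lemma 6.1** (Bernstein's inequality). *If $U_1,\dots,U_n$ are i.i.d. and centred, with $|U_j|\le b$ and variance at most $v$, then for $x>0$,*

$$\mathbb P\Big(\frac1n\sum_jU_j\ge x\Big)\le\exp\Big(-\frac{nx^2}{2v+2bx/3}\Big).$$

**Lemma 6.2** (Hewitt and Ross, 1963, Theorem 24.30). *Every locally compact abelian group is topologically isomorphic to $\mathbb R^k\times G_0$, where $k\ge0$ and $G_0$ has a compact open subgroup.*

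**Lemma 6.3** (Babenko–Beckner inequality for the exponent $4/3$; Beckner, 1975). *For $h\in\mathbb L^{4/3}(\mathbb R)$,*

$$\frac1{2\pi}\|h^*\|_4^4\le\frac4{3\sqrt3}\|h\|_{4/3}^4.$$

**Lemma 6.4.** *Let $P,Q$ be probabilities depending on $n$, with $dQ=(1+\rho)dP$ and $\|\rho\|_\infty\to0$. Suppose that $\frac n2\int\rho^2dP\le\gamma_0\log m$, where $m\to\infty$. Then, for $\gamma>\gamma_0$ and uniformly over events $E$,*

$$Q^{\otimes n}(E)\le m^\gamma P^{\otimes n}(E)+o(1).$$

*Proof.* We have $\int\rho\,dP=0$ and $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$. Under $Q^{\otimes n}$, the log-likelihood ratio therefore has mean at most $(\gamma_0+o(1))\log m$ and variance $O(\log m)$. By Chebyshev's inequality, it exceeds $\gamma\log m$ with probability $O(1/\log m)$. □
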